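# Querying Timelines under Temporal Keys: A Complexity Dichotomy for Self-Join-Free Conjunctive Queries

Claude

*Autonomous unpublished manuscript*

## Abstract

Events inferred from timestamped data may contradict one another, and repairing them can produce exponentially many timelines. We determine which queries can be efficiently evaluated over all of these timelines when the constraints are *temporal keys*, which forbid overlapping intervals for facts with the same key. Our queries are self-join-free conjunctions, without order comparisons, of data atoms and atoms stating that an event holds at a timepoint. For a given set of events with a fixed number of confidence levels, certain answering is either in NL or coNP-complete in data complexity, and a polynomial-time test on the query tells which. This extends the Koutris–Wijsen dichotomy from primary keys to the temporal primary keys of SQL:2011. We also show that the hard instances can be generated by fixed event specifications. This gives exact classifications, in the worst case over specifications with temporal keys, for the consistent and preferred timelines of Awuklu et al.

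## 1 Introduction

Clinicians reason about therapies and disease episodes, whereas patient records store isolated observations. Awuklu et al. (2026) bridge this gap with rules that infer interval-stamped events. Since these events can be incompatible, their semantics returns a set of *consistent timelines*, or of *preferred timelines* if confidence levels are taken into account. A user who asks whether a patient ever received an unsuitable drug needs an answer that does not depend on an arbitrary choice among these timelines. Awuklu et al. study how to recognize and generate timelines, and they leave query answering over them to future work.

We study this problem for temporal keys, which state that two facts with the same predicate and key must not overlap in time. The built-in constraints of the framework are temporal keys in which every argument belongs to the key. A smaller key expresses, for instance, that a patient follows one targeted therapy at a time. SQL:2011 offers the same constraint as a primary key `WITHOUT OVERLAPS` (Kulkarni and Michels 2012).

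For ordinary primary keys, certain answering of a self-join-free conjunctive query is either tractable or coNP-complete (Koutris and Wijsen 2017). There, a repair selects one fact per key value. Under a temporal key, it selects a maximal set of non-overlapping intervals. A single key value can thus have exponentially many repairs, and the choices made at different timepoints depend on each other.

**Overview of the Classification** Consider three Boolean queries about a fixed patient $a$. Keys are underlined, and $@t$ means "holds at time $t$". The events are targeted therapy, disease stage, pregnancy and antibiotic therapy.

$$
\begin{aligned}
q_1&=\mathsf{TKITh}(\underline a,d)@t\wedge \mathsf{Stage}(\underline a,g)@t\wedge \mathsf{Unsuitable}(d,g)\\
q_2&=\mathsf{TKITh}(\underline a,d)@t\wedge \mathsf{Stage}(\underline a,g)@t'\wedge \mathsf{Unsuitable}(d,g)\\
q_3&=\mathsf{Preg}(\underline a)@t\wedge \mathsf{ABTh}(\underline{a,d})@t
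\end{aligned}
$$

In each query, the two event predicates must be repaired jointly in order to falsify it. For $q_1$, one sweep along the time axis suffices. The query $q_2$ is coNP-complete because it reads the two histories at different times. The query $q_3$ is coNP-complete because one pregnancy history interacts with many therapy histories. We prove that these two obstacles, suitably defined, account for all intractability.

**Contributions** Our main result is an effective NL versus coNP-complete dichotomy for self-join-free conjunctive queries without order comparisons under temporal keys (Theorem 1). It covers subset repairs, and preferred repairs with a fixed number of confidence levels. There is no restriction on arities, keys or the shape of the query, and timepoints may also be used as data values.

Second, we classify these queries when the events are inferred by rules (Theorem 2). A query is either tractable for every specification with the given keys, or coNP-complete for some such specification. The boundary differs between consistent and preferred timelines, and we determine both.

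Third, we extend Theorem 1 to independent subqueries linked by a forest of order comparisons (Corollary 2).

**Paper Organization** Section 2 recalls timelines and defines the queries. Section 3 presents the results and the algorithm. Sections 4 and 5 discuss related work and remaining questions. The appendix contains the full proofs.

## 2 A Framework for Querying Timelines

### 2.1 Events and Temporal Keys

Timepoints are natural numbers and count as constants. A *dataset* $\mathcal D$ is a finite set of ordinary relational facts, which may carry timestamps. A *simple event fact* has the form $R(\underline{\vec a},\vec b,[s,e],\ell)$, where $s\in\mathbb N$, $e\in\mathbb N\cup\{\infty\}$ and $s\le e$. The positive integer $\ell$ is its *confidence level*, with 1 the best. The predicate $R$ fixes which arguments form the *key* $\vec a$. It is *all-key* if $\vec b$ is empty.

The fact *holds at* $t$ if $t=s$ or $s<t<e$. Intervals $[s,e]$ and $[s',e']$ *overlap* if $s=s'$, $e=e'$, $s<s'<e$ or $s'<s<e'$.

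An *instance* is a dataset together with a finite set $\mathcal S$ of simple event facts, no two of which differ only in their level.

**Definition 1.** A *block* consists of the facts of $\mathcal S$ with a given predicate and key value. Two distinct facts *conflict* if they are in the same block and their intervals overlap. A *repair* is a maximal conflict-free subset of $\mathcal S$.

Write $\mathcal R_\ell$ for the level-$\ell$ facts of $\mathcal R$. A conflict-free set $\mathcal R\subseteq\mathcal S$ is a *preferred repair* if there are no conflict-free $\mathcal U\subseteq\mathcal S$ and level $\ell$ such that $\mathcal R_\ell\subsetneq\mathcal U_\ell$ and $\mathcal R_j=\mathcal U_j$ for all $j<\ell$.

### 2.2 Specifications and Timelines

A *temporal event specification* (TES) of Awuklu et al. (2026) derives $\mathcal S$ from $\mathcal D$. Its rules produce facts $\mathsf{exists}(R(\vec d),t,\ell)$ and $\mathsf{ends}(R(\vec d),t,\ell)$, where each rule has a fixed level $\ell$. Each simple event predicate is *persistent* or *non-persistent*. In the latter case, the rules also assign $R(\vec d)$ a unique window $w>0$.

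We recall their Definitions 2–4. Fix $R(\vec d)$ and $\ell$, and let $E$ and $X$ be the existence and termination timepoints of level at most $\ell$. For non-persistent $R$, call $[s,e]$ an *$\ell$-episode* if:

- **(a)** there are $s=t_0,\dots,t_n\in E$ with $t_{i+1}-t_i\le w$ such that either $e=t_n$ and $(e,e+w]$ contains no point of $E\cup X$, or $e\ne t_n$, $e\in X$ and $e-t_n\le w$;
- **(b)** $X\cap[s,e)=\emptyset$;
- **(c)** $X\cap[t,s)\neq\emptyset$ for every $t\in E\cap[s-w,s)$.

For persistent $R$, replace (a) by "$s\in E$ and $e\in X\cup\{\infty\}$", and take $w=\infty$ in (c). The fact $R(\vec d,[s,e],\ell)$ is inferred if $\ell$ is least such that $[s,e]$ is an $\ell$-episode. For a fixed TES, the inferred facts are computable in polynomial time (their Theorem 1).

We call a TES *keyed* if its constraints forbid exactly the conflicts of Definition 1. Its built-in temporal constraints forbid the conflicts between facts with equal arguments, and domain constraints express the others. In particular, a TES without domain constraints is keyed, with all predicates all-key.

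A *consistent* (resp. *preferred*) *timeline* is a repair (resp. preferred repair) of the inferred facts, completed with derived meta-events. Our queries mention only data and simple events, so we identify timelines with repairs.

### 2.3 Queries

**Definition 2.** A *query* is a finite conjunction of *data atoms* $A(\vec z)$ and *event atoms* $R(\underline{\vec x},\vec y)@t$ in which no predicate occurs twice. Arguments are variables or constants, and the *time term* $t$ is a variable or a timepoint. A variable may occur in any positions.

A valuation satisfies a data atom if it maps the atom into $\mathcal D$. It satisfies an event atom in a repair if the repair has a fact with the resulting arguments that holds at the resulting timepoint. A *match* satisfies all atoms. A query is *certain* over a family of repairs if it has a match in each of them.

We treat queries as sets of atoms, and write $q[\xi]$ for the result of applying a partial valuation $\xi$ to $q$. Answer variables are handled by replacing them with constants. All bounds concern data complexity.

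## 3 Complexity & Algorithms

For an event atom $F$, let $K_F$ be the set of its key variables, $t_F$ its time term, and $V_F$ the set of all its variables. Let $L_F$ consist of $K_F$ and, if it is a variable, $t_F$. In a repair, at most one fact of a block holds at any timepoint. Hence the valuations satisfying $F$ obey the functional dependency $L_F\to V_F$.

Let $F^*$ be the closure of $K_F$ under the dependencies of all event atoms of the query. Let $F^+$ be its closure under those of the event atoms other than $F$. Both closures start from $K_F$ because a repair is chosen for a whole block at once.

We call $F$ *static* if $L_F\subseteq F^+$, and *dynamic* otherwise. If $F$ is static, then $V_F\subseteq F^*$. If $F$ is dynamic, then $F^*=F^+$ and $t_F$ is a variable outside this set.

The following notion of attack adapts that of Koutris and Wijsen (2017).

**Definition 3.** An event atom $F$ *attacks* a variable $u$ if there are variables $u_0,\dots,u_m=u$ outside $F^+$ such that $u_0\in V_F$ and consecutive variables occur in a common atom. It attacks another atom if it attacks one of that atom's variables.

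Two event atoms $F,G$ that attack each other form a *hard pair* if

1. $F^*\ne G^*$, or
2. both are dynamic and $t_F\neq t_G$.

Hard pairs can be found in time polynomial in the query, by computing closures and testing reachability.

**Example 1.** In each of $q_1,q_2,q_3$, the two event atoms are dynamic and attack each other. In $q_1$, both closures are empty and the time terms coincide, so there is no hard pair. Condition 2 holds in $q_2$. Condition 1 holds in $q_3$, where the closures are $\emptyset$ and $\{d\}$.

**Theorem 1.** *Let $q$ be a query in the sense of Definition 2, and let the input be an instance.*

1. *If $q$ has no hard pair, then certainty of $q$ over repairs is in NL. So is certainty over preferred repairs, for any fixed number of confidence levels.*
2. *If $q$ has a hard pair, then both problems are coNP-complete. This holds even with one confidence level and only intervals $[s,e]$ with $s<e<\infty$.*

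*Proof sketch.* If all event atoms are static, then once the other predicates are repaired, each block is inspected at only one timepoint. The problem then reduces to ordinary primary keys.

Otherwise, Algorithm 1 picks a dynamic atom and isolates the part of the query that it attacks. In the absence of hard pairs, the atoms of this part that attack it back have the same closure and time variable. Once the closure is instantiated, they read a fixed number of blocks at the same timepoint, so one sweep can repair these blocks together. An exchange argument shows that the isolated part can be replaced by the relation of its certain answers.

For hardness, one atom of a hard pair chooses truth values and the other chooses witnesses for clauses. The difficulty is that long intervals create unintended matches. We avoid this by passing information through intervals that the intended repairs *omit*, since maximality forces a repair to overlap each omitted interval. Full proofs are in Appendices A.1–A.3. ∎

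---

**Algorithm 1: Certain($q$), for $q$ without a hard pair**

1. If all event atoms are static, solve the primary-key problem of Lemma 3 and return its answer.
2. Pick a dynamic atom $F$. Let $P$ consist of $F$ and the atoms it attacks. Set $C=F^*$ and $Z=C\cap\mathrm{vars}(P)$.
3. Let $\mathcal G$ contain the event atoms $G\in P$ with $G^*=C$ and $t_G=t_F$. Let $N$ be a new, empty data relation.
4. For each valuation $\zeta$ of $Z$:
   - compute the set $\Phi$ of valuations $\eta$ of $\mathrm{vars}(\mathcal G)\setminus C$ for which Certain($(P\setminus\mathcal G)[\zeta][\eta]$) holds;
   - add $\zeta$ to $N$ unless the sweep of Lemma 2 finds a repair in which no $\eta\in\Phi$ satisfies $\mathcal G[\zeta]$.
5. Return Certain($(q\setminus P)\cup\{N(Z)\}$).

---

For ordinary primary keys, the tractable side lies in LogSpace. This fails for temporal keys unless LogSpace equals NL.

**Proposition 1.** *Certainty of $R(\underline a,y)@t\wedge A(y)$ over repairs is NL-complete.*

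*Proof.* Membership follows from Theorem 1. Take a directed graph on $1,\dots,n$ whose edges $(i,j)$ satisfy $i<j$. Create level-1 facts $R(\underline a,0,[i,j])$ for its edges and $R(\underline a,1,[i,i+1])$ for $1\le i<n$. Let $\mathcal D=\{A(1)\}$. The falsifying repairs are exactly the sets of edge intervals that tile $[1,n]$, that is, the paths from 1 to $n$. Non-reachability in such graphs is NL-complete. ∎

The criterion is especially simple for queries asking whether several events ever coincide.

**Corollary 1.** *Suppose all event atoms of $q$ have the same time variable, which is not an argument of any event atom. Then $q$ is on the NL side of Theorem 1 if all its event atoms have the same set of key variables, and on the coNP-complete side otherwise.*

*Proof.* No dependency applies to a set $K_F$, so $F^*=K_F$. Any two event atoms attack each other through the time variable. ∎

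Theorem 1 allows arbitrary sets of events, whereas a fixed TES generates only special ones. For example, facts with equal arguments and equal level never conflict. The next theorem determines the effect of this restriction.

**Theorem 2.** *Fix the keys and a query $q$ in the sense of Definition 2, and let the input be a dataset.*

1. *If $q$ has no hard pair, then certainty over consistent timelines is in PTime for every keyed TES. Otherwise it is coNP-complete for some keyed TES.*
2. *If every hard pair of $q$ contains an atom with an all-key predicate, then certainty over preferred timelines is in PTime for every keyed TES. Otherwise it is coNP-complete for some keyed TES.*

*The lower bounds use non-persistent events with window 1, four confidence levels and no meta-events.*

*Proof sketch.* The facts of an all-key predicate have a unique preferred repair, so in item 2 its atom behaves as a data atom. For the lower bounds, the intervals used for Theorem 1 can be generated by extending and cutting episodes in four rounds. See Appendix A.4. ∎

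Thus $q_3$ is hard over consistent timelines even for one patient and without domain constraints, but it is tractable over preferred timelines. The query $q_2$ is hard under both semantics.

Finally, we consider patterns such as "$p_1$ happens, and later $p_2$". A *sequence query* is a conjunction of queries $p_1,\dots,p_m$ sharing no variable or predicate, together with comparisons $u<v$ between time variables of different $p_i$. The comparisons must form a forest on $\{1,\dots,m\}$, without parallel edges.

**Corollary 2.** *Theorem 1 holds for sequence queries, where a hard pair means a hard pair of some $p_i$.*

*Proof idea.* A guessed threshold separates the two sides of each comparison. See Appendix A.5. ∎

## 4 Related Work

Consistent query answering originates with Arenas, Bertossi and Chomicki (1999). The closest result to ours is the primary-key dichotomy of Koutris and Wijsen (2017), whose tractable side they later placed in LogSpace (2019). Their setting is the case in which every interval is $[0,1]$ and every time term is 0. We use their upper bound as our base case. Lemma 5 adapts their technique of exchanging facts within a block, and the valuations in our reduction follow their construction for strong attack cycles. The new ingredients are the treatment of dynamic atoms, the condition on time variables, the interval gadgets, and the generation of these gadgets by rules.

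Chomicki and Wijsen (2016) view a temporal database as a sequence of snapshots. They repair the snapshots independently or with a preference for persistent values, whereas we keep or delete whole interval facts. Bourgaux, Koopmann and Turhan (2019) study inconsistency-tolerant temporal queries over description logic knowledge bases. Bienvenu, Bourgaux and Khodadaditaghanaki (2025) study repairs for DatalogMTL, and their *s*-repairs also delete whole facts. The last two works give bounds for entire languages, while we classify individual queries. Combi and Sala (2016) consider how many tuples must be deleted to satisfy an interval-based dependency.

The preferred repairs of Awuklu et al. (2026) follow Bienvenu, Bourgaux and Goasdoué (2014). Left-to-right algorithms for domination in interval graphs are classical (Ramalingam and Pandu Rangan 1988). Lemma 2 applies that idea to several blocks with priorities.

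## 5 Conclusion and Future Work

We have classified self-join-free conjunctive queries under temporal keys, both for given and for inferred events. Over arbitrary sets of events, and unless P = NP, two atoms that attack each other can be handled efficiently exactly when their keys determine each other and they are either static or read at the same timepoint.

Several questions remain. We do not classify queries with arbitrary order comparisons or access to interval endpoints, nor constraints relating different predicates. Theorem 2 concerns the worst case over specifications, so subclasses such as those with only persistent events may admit more tractable queries. Our upper bound for preferred repairs also needs a fixed number of confidence levels, which every fixed TES guarantees but data-dependent scores would not.

## References

Arenas, M.; Bertossi, L.; and Chomicki, J. 1999. Consistent query answers in inconsistent databases. In *Proc. of PODS*.

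Awuklu, Y. K.; Bienvenu, M.; Inoue, K.; Jouhet, V.; and Mougin, F. 2026. Inferring high-level events from timestamped data: Complexity and medical applications. arXiv:2604.21793.

Bienvenu, M.; Bourgaux, C.; and Goasdoué, F. 2014. Querying inconsistent description logic knowledge bases under preferred repair semantics. In *Proc. of AAAI*.

Bienvenu, M.; Bourgaux, C.; and Khodadaditaghanaki, A. 2025. Inconsistency handling in DatalogMTL. arXiv:2505.10394.

Bourgaux, C.; Koopmann, P.; and Turhan, A.-Y. 2019. Ontology-mediated query answering over temporal and inconsistent data. *Semantic Web* 10(3).

Chomicki, J., and Wijsen, J. 2016. Consistent query answering for atemporal constraints over temporal databases. In *Proc. of TIME*.

Combi, C., and Sala, P. 2016. Mining approximate interval-based temporal dependencies. *Acta Informatica* 53.

Immerman, N. 1988. Nondeterministic space is closed under complementation. *SIAM J. Comput.* 17(5).

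Koutris, P., and Wijsen, J. 2017. Consistent query answering for self-join-free conjunctive queries under primary key constraints. *ACM Trans. Database Syst.* 42(2).

Koutris, P., and Wijsen, J. 2019. Consistent query answering for primary keys in logspace. In *Proc. of ICDT*. Theorem numbering from arXiv:1810.03386.

Kulkarni, K., and Michels, J.-E. 2012. Temporal features in SQL:2011. *SIGMOD Record* 41(3).

Ramalingam, G., and Pandu Rangan, C. 1988. A unified approach to domination problems on interval graphs. *Inf. Process. Lett.* 27(5).

Szelepcsényi, R. 1988. The method of forced enumeration for nondeterministic automata. *Acta Informatica* 26.

Tovey, C. A. 1984. A simplified NP-complete satisfiability problem. *Discrete Appl. Math.* 8(1).

## A Proofs for Section 3

### A.1 Repairing Blocks

In A.1 and A.2, "repair" means preferred repair. Ordinary repairs are obtained by resetting all levels to 1. We treat the constants of the query as part of the input.

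Let $\Delta$ consist of the constants of the instance and the query, including finite endpoints. A variable that a match sends outside $\Delta$ occurs only as a time term, and its value can be lowered to the nearest number in $\Delta$. We may therefore let valuations range over $\Delta$.

**Lemma 1.** *A conflict-free set $\mathcal R\subseteq\mathcal S$ is a repair iff every fact of $\mathcal S\setminus\mathcal R$ conflicts with a fact of $\mathcal R$ of the same or a better level.*

*Proof.* Suppose an omitted fact of level $\ell$ has no such conflict. Adding it to $\mathcal R_1\cup\dots\cup\mathcal R_\ell$ gives a set $\mathcal U$ as in Definition 1. Conversely, given such $\mathcal U$ and $\ell$, a fact of $\mathcal U_\ell\setminus\mathcal R_\ell$ has no such conflict. ∎

Consequently, a repair is a union of independently chosen repairs of the blocks. Repairs are also recognizable in polynomial time, which gives all the coNP upper bounds.

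**Lemma 2.** *Fix $m$ and the number of levels. Given blocks $B_1,\dots,B_m$ and a set of forbidden tuples $(t,\alpha_1,\dots,\alpha_m)$, where $\alpha_i\in B_i$ holds at $t$, it is in NL to decide whether the blocks have repairs that do not jointly contain all facts of any forbidden tuple. One may also require a specified fact to be kept.*

*Proof.* Define the *span* of $[s,e]$ to be $[2s,2e-1]$ if $s<e$, and $[2s-1,2s]$ if $s=e$. Two intervals overlap iff their spans meet. A fact holds at $t$ iff its span contains $2t$.

Visit, in increasing order, all span endpoints (including $\infty$) and the points $2t$ for the forbidden tuples. For each block $B_i$, store at most one *current* fact. For each level $\ell$, also store the last visited point $u_{i,\ell}$ covered by a chosen fact of $B_i$ of level at most $\ell$, initially $-\infty$. At a point $p$:

1. In each block without a current fact, optionally choose a fact whose span starts at $p$. Then update all the $u_{i,\ell}$.
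2. Reject if $p=2t$ and the current facts form a forbidden tuple with $t$.
3. For every fact of $B_i$ with span $[p',p]$ and level $\ell$, reject unless $u_{i,\ell}\ge p'$.
4. Release the current facts whose spans end at $p$.

Step 1 guesses exactly the conflict-free subsets. Two spans that meet share a visited point, so step 3 checks the condition of Lemma 1. A required fact is checked when its span starts. The procedure stores a constant number of pointers. ∎

### A.2 Upper Bound of Theorem 1

NL is closed under complement (Immerman 1988; Szelepcsényi 1988). Hence a fixed number of NL stages, each consulting polynomial-size relations defined by earlier stages, can be composed within NL.

We use the following result (Koutris and Wijsen 2017, Lemma 3.6; 2019, Theorem 3).

> Consider a self-join-free Boolean conjunctive query under ordinary primary keys. Define closures and attacks as above, using the dependencies $K_F\to V_F$. If any two atoms $F,G$ that attack each other satisfy $F^*=G^*$, then certainty is in LogSpace.

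**Lemma 3.** *If $q$ has no hard pair and all its event atoms are static, then certainty of $q$ is in NL.*

*Proof.* Let $F$ be an event atom and $\kappa$ a valuation of $L_F$. In each repair, at most one extension of $\kappa$ to $V_F$ satisfies $F$. Call it the *outcome* at $\kappa$, and call the outcome *empty* if there is none.

Build an ordinary relation over $V_F$ with key $L_F$. If some repair has an empty outcome at $\kappa$, the relation has no tuple with key value $\kappa$. Otherwise it contains all possible outcomes at $\kappa$. Lemma 2 computes this relation. Turn each data atom into the all-key relation of its satisfying valuations, and pad empty keys with a constant.

Let $q^\flat$ be the join of these relations. Since $L_F\subseteq F^+$, the closures and attacks of the event atoms are unchanged. The former data atoms attack nothing. Certainty of $q^\flat$ is therefore in LogSpace.

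It remains to show that $q$ is certain iff $q^\flat$ is. Each event atom $F$ has two families of relations over $V_F$: those induced by temporal repairs, and the primary-key repairs of its new relation. All of them satisfy $L_F\to V_F$. We exchange the two families one atom at a time, and show that this does not affect whether the join can be made empty.

Fix relations for all atoms other than $F$. Two valuations that satisfy these atoms and agree on $K_F$ also agree on $F^+\supseteq L_F$. So, for each valuation of $K_F$, at most one $\kappa$ can contribute to the join. At this $\kappa$, either both families allow the empty outcome, or they allow exactly the same outcomes. In both families, the choices for different valuations of $K_F$ are independent. Hence one family can make the join empty iff the other can. ∎

**Lemma 4.** *Let $q'$ result from $q$ by instantiating some variables and deleting some variable-free atoms. Every attack in $q'$ is an attack in $q$. If $q$ has no hard pair, neither does $q'$.*

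*Proof.* Every derivation by dependencies remains valid when the instantiated variables are erased. So an uninstantiated variable that is in $F^+$ or $F^*$ for $q$ remains so for $q'$. This proves the claim about attacks. It also shows that static atoms remain static, and that keys which determine each other continue to do so. A hard pair of $q'$ is therefore a hard pair of $q$. ∎

**Lemma 5.** *Let $q$ be the disjoint union of $P$ and $Q$, and let $\mathrm{vars}(Q)\subseteq X\subseteq\mathrm{vars}(q)$. Suppose no event atom of $P$ attacks a variable of $X$. A repair of the predicates of $Q$ extends to a repair falsifying $q$ iff there is no valuation $\xi$ of $X$ that satisfies $Q$ in it and makes $P[\xi]$ certain.*

*Proof.* Fix the repair for $Q$. For an extension $\mathcal R$, let $\mathrm{Ans}(\mathcal R)$ be the set of restrictions to $X$ of the matches of $q$. The valuations $\xi$ in the statement form the intersection of all sets $\mathrm{Ans}(\mathcal R)$. It suffices to show that some extension attains this intersection.

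First suppose that a match $\theta$ in $\mathcal R$ uses a block $B$ for an event atom $H\in P$. We claim that changing the repair of $B$ creates no new answer. Let $\mu$ be a match after the change. If it does not use $B$, it was already a match. Otherwise $\mu$ and $\theta$ agree on $K_H$. Both satisfy all other atoms in $\mathcal R$, so they agree on $H^+$.

Let $\nu$ equal $\theta$ on the variables attacked by $H$, and $\mu$ elsewhere. In $H$, and in any atom containing an attacked variable, every variable is attacked or belongs to $H^+$. On these atoms, $\nu$ coincides with $\theta$. On all other atoms, it coincides with $\mu$. Thus $\nu$ is a match in $\mathcal R$, and it agrees with $\mu$ on $X$. This proves the claim.

Now take two extensions $\mathcal R$ and $\mathcal R'$. While a match in $\mathcal R$ uses a block on which they differ, copy the repair of that block from $\mathcal R'$ into $\mathcal R$. The process terminates and creates no new answer. At its end, every match is also a match in $\mathcal R'$. We obtain an extension whose answers are answers of both original extensions. Repeating this over the finitely many extensions attains the intersection. ∎

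*Proof of Theorem 1(1).* We use induction on the number of event atoms. By Lemma 3, we may assume there is a dynamic atom $F$. Take $C,P,Z,\mathcal G$ as in Algorithm 1, and let $Q=q\setminus P$.

The variables attacked by $F$ form the set $Y=\mathrm{vars}(P)\setminus C$. This set is connected under co-occurrence in atoms, meets every atom of $P$, and meets no atom of $Q$. Every $G\in\mathcal G$ is dynamic and has $G^+=C$, so it attacks exactly the variables in $Y$.

**Claim.** An event atom $H\in P\setminus\mathcal G$ attacks no variable of $\mathrm{vars}(\mathcal G)\cup C$.

Suppose $H$ attacks some $G\in\mathcal G$. Since $G$ attacks $H$ and the pair is not hard, $H^*=C$. As $H$ has a variable outside $C$, it is dynamic, and hence $t_H=t_G$. This puts $H$ in $\mathcal G$, a contradiction.

Suppose next that $H$ attacks a variable of $C$. Choose the earliest such variable $u$ in a derivation of $C$ from $K_F$. By the previous paragraph, $u\notin K_F$. So $u$ is derived by an atom $H'$ with $V_{H'}\subseteq C$, and in particular $H'\neq H$. Since $u\notin H^+$, some variable of $L_{H'}$ is outside $H^+$. That variable is attacked by $H$ and was derived earlier, a contradiction. The claim follows.

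All attacks from $P$ therefore avoid $C$ and stay within $Y$. Lemma 5, with $X=C\cup\mathrm{vars}(Q)$, shows that $q$ is certain iff $Q\cup\{N(Z)\}$ is certain, where
$$N=\{\zeta\in\Delta^Z\mid P[\zeta]\text{ is certain}\}.$$

*Computing $N$.* The query $P[\zeta]$ arises from $q$ by instantiating all variables outside $Y$ and deleting $Q$. By the claim and Lemma 4, we may apply Lemma 5 to its partition into $(P\setminus\mathcal G)[\zeta]$ and $\mathcal G[\zeta]$. Thus $P[\zeta]$ can be falsified iff there is a repair in which no $\eta\in\Phi$ satisfies $\mathcal G[\zeta]$, with $\Phi$ as in Algorithm 1.

Membership in $\Phi$ is in NL by Lemma 4 and induction. The atoms of $\mathcal G[\zeta]$ have variable-free keys, so each reads one block. They also share their time variable. Lemma 2 therefore applies, with a forbidden tuple for each way of satisfying $\mathcal G[\zeta]$ by some $\eta\in\Phi$. Hence membership in $N$ is in NL.

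*The remaining query.* For every event atom $H\in P$, the set $L_H$ meets $Y$. Otherwise $L_H\subseteq C$, which would give $V_H\subseteq C$. A derivation starting from variables of $Q$ therefore never uses a dependency of $P$ and never enters $Y$. So the event atoms of $Q$ have the same closures in $Q\cup\{N(Z)\}$ as in $q$.

An attack passing through $N(Z)$ can be rerouted in $q$ through the connected set $Y$. Hence $Q\cup\{N(Z)\}$ has no hard pair. It has fewer event atoms than $q$, so induction completes the proof. ∎

### A.3 Lower Bound of Theorem 1

In this subsection, all facts have level 1. We write $\langle a,b\rangle$ for the interval $[a,b+1]$, whose facts hold exactly at $a,\dots,b$. Two such intervals overlap iff they share one of these timepoints.

Let $F,G$ be a hard pair. If $F^*\ne G^*$, name the atoms so that $K_G\not\subseteq F^*$. Otherwise both are dynamic and $t_F\ne t_G$.

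**Encoding satisfiability.** SAT is NP-complete for formulas with two or three distinct variables per clause and at most three occurrences per variable (Tovey 1984). Let $\varphi$ be such a formula. By eliminating pure literals, we may assume that every variable occurs with both signs.

An *item* is an occurrence of a literal. There are two *kinds* of *groups* of items:

- a *clause group* contains the items of a clause, and has rank 2;
- a *pair group* contains two complementary occurrences of a variable, and has rank 1 or 3.

Each variable gives at most two pair groups, and we assign them different ranks. An *incidence* is a pair $o=(i,c)$ where item $i$ belongs to group $c$. It inherits the kind and rank of $c$. Every item has two or three incidences, whose kinds alternate when they are sorted by rank.

Consider the following conditions on sets $I_F,I_G$ of incidences:

- **(A)** for every item, $I_F$ contains all of its incidences of at least one kind;
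- **(B)** for every group, $I_G$ contains at least one of its incidences.

**Lemma 6.** *The formula $\varphi$ is satisfiable iff there are disjoint sets satisfying (A) and (B).*

*Proof.* Given a satisfying assignment, put in $I_F$ the pair incidences of true items and the clause incidences of false items. Let $I_G$ select a true item from each clause group and the false item from each pair group.

Conversely, consider an item that $I_G$ selects in a clause group. Its clause incidence is outside $I_F$. Its pair incidences are therefore in $I_F$, and so outside $I_G$. By (B), no two such items are complementary. Making them all true satisfies $\varphi$. ∎

**Valuations.** For an incidence $o=(i,c)$ and a variable $u$ of $q$, form a tuple that records

- the item $i$, if $u\notin G^+$;
- the kind of $c$, if $u\notin F^+$;
- the group $c$, if $u\notin F^*$.

For each $u$, number the distinct tuples by successive positive multiples of 20. Let $\theta_o(u)$ be the number of the tuple for $o$. We impose two requirements on the numberings.

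- If $F$ is dynamic, then $t_F$ records the group. Sort its tuples first by item, if the item is recorded, and then by rank.
- If $F^*=G^*$, then $t_G$ records the group. Sort its tuples first by group.

These requirements are compatible, because $t_G\ne t_F$ when the second applies.

For an event atom $H$, let $H_o$ be the *unit fact* with arguments given by $\theta_o$ and interval $\langle\theta_o(t_H),\theta_o(t_H)\rangle$. For a data atom $H$, let $H_o=\theta_o(H)$.

The instance contains $H_o$ for all $o$ and all $H\notin\{F,G\}$. These facts have no conflicts. Indeed, for $o\ne o'$, the variables on which $\theta_o$ and $\theta_{o'}$ agree form an intersection of some of the sets $G^+,F^+,F^*$. Each of these sets is closed under $L_H\to V_H$.

**Gadgets.** For $F$ we build one gadget per item, and for $G$ one gadget per group. The *terminals* of a gadget are the incidences of its item or group. We define below when a terminal is *present* in a repair, and establish two properties:

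- **(G1)** In every repair of the gadget, the present terminals satisfy the relevant condition, (A) or (B).
- **(G2)** Every minimal set satisfying that condition is the set of present terminals of a designated repair.

All facts of a gadget for $H\in\{F,G\}$ have the key value given by $\theta_o$. This value is the same for all its terminals $o$, since $K_H\subseteq H^+$. A *fresh value* is a number that is used only once and exceeds all endpoints, values of the $\theta_o$, and numeric constants of $q$.

*Static gadgets.* If $H$ is static, take the facts $H_o$ of the terminals. Call $o$ present when $H_o$ is kept. These facts share their key and interval, since $L_H\subseteq H^+$. Moreover, $V_H\not\subseteq H^+$, since $H$ attacks another atom.

For $H=F$, we also have $V_F\subseteq F^*$, so there are exactly two facts, one per kind. For $H=G$, there is one distinct fact per terminal. A repair keeps exactly one fact, so (G1) and (G2) hold.

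If $H$ is dynamic, its $k\in\{2,3\}$ terminals have distinct times $\tau_1<\dots<\tau_k$. For $H=F$, these are in order of rank. Set $r=2$ for $F$ and $r=k$ for $G$. The relevant condition then says that *no $r$ consecutive terminals are all absent*. We distinguish two cases.

*Mask gadgets.* Suppose some non-key position of $H$ holds a constant, or a variable that occurs at another position in $q$. Take the unit facts $H_o$, and call $o$ present when $H_o$ is kept.

Set $\tau_0=\tau_1-1$ and $\tau_{k+1}=\tau_k+1$. For $1\le i\le j\le k$ with $j-i+1<r$, add a *mask* with interval $\langle\tau_{i-1}+1,\tau_{j+1}-1\rangle$ and fresh non-key values. By the assumption on $H$, no match can use a mask.

By maximality, every absent terminal is covered by a kept mask. Masks covering consecutive terminals overlap, so a run of absent terminals is covered by a single kept mask. This gives (G1). For (G2), keep the unit facts of the desired terminals and the mask of each maximal run of other terminals. These facts tile $\langle\tau_1,\tau_k\rangle$, and so form a repair.

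*Wire gadgets.* In the remaining case, each non-key position of $H$, if there is any, holds a variable occurring only once in $q$. Give all facts fresh non-key values. Call terminal $j$ present when a kept fact of the gadget holds at $\tau_j$.

We describe the gadget for $F$. *Zone $j$* consists of the timepoints $\tau_j-5,\dots,\tau_j$, called its positions $0,\dots,5$. The intervals, written in positions, are:

| Location | Intervals |
|---|---|
| every zone $j$ | $S_j=\langle2,2\rangle$ and $B_j=\langle0,5\rangle$ |
| zone 1, in addition | $\langle0,2\rangle$ |
| zone $k$, in addition | $\langle2,5\rangle$ |
| zone 2, in addition, if $r=3$ | $U=\langle0,2\rangle$ and $U'=\langle2,4\rangle$ |
| between zones, for $j<k$ | a *wire* $W_j$ from position 4 of zone $j$ to position 0 of zone $j+1$ |

The second and third rows are included for use in A.4. For $G$, use the mirror image: number the terminals from right to left, and let position $p$ of the zone of a terminal at time $\tau$ be $\tau+5-p$.

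The wire $W_j$ conflicts with $B_j$ and $B_{j+1}$. If $r=3$, then $W_1$ also conflicts with $U$, and $W_2$ with $U'$. Wires have no other conflicts. If terminal $j$ is absent, then $B_j$ is omitted, and so is $W_j$ when $j<k$.

If $r=2$ and terminals $j$ and $j+1$ are absent, then $W_j$ can be added, contradicting maximality. If $r=3$ and all terminals are absent, then maximality with respect to the two wires forces both $U$ and $U'$ to be kept. These overlap, a contradiction. This proves (G1).

For (G2), keep $B_j$ for each desired terminal and $S_j$ in every other zone, with two exceptions when $r=3$. If the desired terminal is 1, keep $U'$ in place of $S_2$. If it is 3, keep $U$ in place of $S_2$. All intervals inside a zone contain position 2, and every wire overlaps a kept fact. These sets are therefore repairs, and none contains a wire.

**Independence of the gadgets.** Since $G$ attacks $F$, we have $V_F\not\subseteq G^+$, and hence $L_F\not\subseteq G^+$. So the key or the time of $F$ records the item. In the first case, different gadgets for $F$ lie in different blocks. In the second case, our numbering puts them in disjoint time ranges, at distance at least 15.

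If $F^*\neq G^*$, the key of $G$ records the group, so different gadgets for $G$ lie in different blocks. Otherwise the numbering of $t_G$ separates their time ranges in the same way. Thus all gadgets are repaired independently.

**Correctness.** Suppose $\varphi$ is unsatisfiable, and take any repair. By (G1) and Lemma 6, some incidence $o$ is present for both $F$ and $G$. Then $\theta_o$ is a match, after adjusting the once-occurring non-key variables of atoms with wire gadgets. So $q$ is certain.

Suppose $\varphi$ is satisfiable. Choose disjoint minimal sets $I_F,I_G$ satisfying (A) and (B), and take the designated repairs from (G2). Assume for a contradiction that there is a match $\mu$. It uses no mask and no wire.

Let $H\in\{F,G\}$ have wire gadgets. As $H$ attacks another atom, some variable of $V_H\setminus H^+$ occurs in another atom $H'$. It is neither a key variable nor a once-occurring variable, so it is $t_H$. We claim that $\mu(t_H)$ is a multiple of 20.

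- If $t_H$ is an argument of $H'$, its value is a multiple of 20 or fresh. Fresh values are too large for any fact to hold at them.
- If $t_H$ is the time term of $H'$ and $H'$ uses a unit fact, the claim is immediate.
- Otherwise $\mu(t_H)$ lies in a zone for $F$ and in a zone for $G$. Modulo 20, these zones occupy $\{-5,\dots,0\}$ and $\{0,\dots,5\}$, so the claim holds.

The only multiple of 20 in a zone is the time of its terminal. Hence $\mu$ reads $H$ at a present terminal.

It follows that every atom $H$ has an incidence $o_H$ such that $\mu$ and $\theta_{o_H}$ agree on the variables that $H$ shares with other atoms. Moreover, we can take $o_F\in I_F$ and $o_G\in I_G$.

The attack of $F$ on $G$ gives a chain of atoms sharing variables outside $F^+$. These variables record the kind, so $o_F$ and $o_G$ have the same kind. The attack of $G$ on $F$ shows in the same way that they have the same item. By minimality, membership in $I_F$ depends only on item and kind. Thus $o_G\in I_F\cap I_G$, a contradiction.

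So $q$ is certain iff $\varphi$ is unsatisfiable. The construction takes polynomial time and all its endpoints are polynomially bounded. This proves Theorem 1(2). ∎

### A.4 Proof of Theorem 2

The next lemma strengthens item 1 of Lemma 1 of Awuklu et al. (2026), which is stated for termination rules of level 1.

**Lemma 7.** *If $[s,e]$ and $[s',e']$ are distinct $\ell$-episodes of $R(\vec d)$ with $s\le s'$, then $e<s'$.*

*Proof.* For a non-persistent event, the sequence in (a), followed by $e$ if necessary, goes from $s$ to $e$ through $E\cup X$ with upward steps of at most $w$. Only its last point can be outside $E$.

Suppose $s<s'\le e$. Then some $t\in E$ satisfies $\max(s,s'-w)\le t<s'$. For a persistent event, take $t=s$. Otherwise, take the larger of $s$ and the point from which the sequence first reaches or passes $s'$. Condition (c) for $[s',e']$ gives a termination point in $[t,s')\subseteq[s,e)$, contradicting (b).

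Suppose $s=s'$ and, by symmetry, $e<e'$. Condition (b) for $[s',e']$ gives $e\notin X$. This is impossible for a persistent event. For a non-persistent one, it implies that $(e,e+w]$ contains no point of $E\cup X$. The sequence for $[s',e']$ then cannot pass $e$, a contradiction. ∎

**Upper bounds.** A fixed TES has a fixed number of levels, and its facts are computable in polynomial time. The upper bound of item 1 thus follows from Theorem 1.

For item 2, Lemma 7 shows that facts of an all-key predicate never conflict within one level. By Lemma 1, they have a unique preferred repair, which can be computed level by level. Replace each all-key event atom by a data atom listing its satisfying valuations over $\Delta$. Its dependency was trivial, so the closures and attacks of the remaining event atoms are unchanged. No hard pair remains, and Theorem 1 applies.

**Lower bounds.** Make every event predicate $R$ of $q$ non-persistent. For $1\le\ell\le4$, take new observation predicates and the rules

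$$
\begin{aligned}
\mathsf{exists}(R(\vec u),t,\ell)&\leftarrow \mathsf{On}_R^\ell(\vec u,t)\\
\mathsf{ends}(R(\vec u),t,\ell)&\leftarrow \mathsf{Off}_R^\ell(\vec u,t)\\
\mathsf{window}(R(\vec u),1)&\leftarrow \mathsf{On}_R^\ell(\vec u,t).
\end{aligned}
$$

With the key constraints, these rules form a TES that depends only on $q$. We show that it can generate the event facts of A.3, up to their levels.

For each ground event $R(\vec d)$, we define sets of timepoints $O_1,\dots,O_4$. A *run* of a set is a maximal subset of consecutive timepoints.

Unless $R$ is all-key and has wire gadgets, $R(\vec d)$ has either a single fact or several unit facts at distinct multiples of 20. Let all four sets consist of the timepoints at which these facts hold.

If $R$ is all-key and has wire gadgets, take the union of the following sets over the gadgets in the block. *Laying* a wire means adding its timepoints and removing the two timepoints adjacent to it. We call the removed points *cuts*.

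- $O_1$ consists of the $S_j$, with $U'$ in place of $S_2$ if $r=3$.
- $O_2$ consists of the $B_j$.
- $O_3$ results from $O_2$ by laying all wires if $r=2$, and only $W_2$ if $r=3$.
- $O_4$ equals $O_3$ if $r=2$, and results from $O_3$ by laying $W_1$ if $r=3$.

The cuts are position 3 of each zone $j<k$ and position 1 of each zone $j>1$. The runs of $O_4$ are therefore the wires, $\langle0,2\rangle$ in zone 1, $\langle2,5\rangle$ in zone $k$, and $S_2$ if $k=3$. When $r=3$, the only further new run of $O_3$ is $U$. So the runs of the four sets are exactly the intervals of the gadget.

In all cases, both neighbours of a cut remain in every later set. The one-point gaps of $O_\ell$ are exactly the cuts made so far.

At level $\ell$, supply the existence points $O_\ell\cup\{t+1\mid t\in O_\ell\}$ and the termination points $O_{\ell-1}\setminus O_\ell$, where $O_0=\emptyset$. By the preceding paragraph, the cumulative set $E$ is again $O_\ell\cup\{t+1\mid t\in O_\ell\}$, and $X$ is the set of one-point gaps of $O_\ell$.

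Let $a,\dots,b$ be a run of $O_\ell$. We check that $[a,b+1]$ is an $\ell$-episode.

- If $b+1\in X$, then (a) is witnessed by $a,\dots,b$. Otherwise $b+2\notin E\cup X$, and (a) is witnessed by $a,\dots,b+1$.
- Condition (b) holds because the run contains no cut.
- Condition (c) holds because $a-1\in E$ implies $a-1\in X$.

These episodes, taken as closed intervals, cover $E$. Every episode starts in $E$, so Lemma 7 excludes any other $\ell$-episode.

The TES thus generates exactly the required facts, from a dataset of polynomial size. Levels do not affect consistent timelines, which proves item 1. For item 2, use a hard pair in which neither predicate is all-key. The four sets are then always equal, so every fact has level 1 and every repair is preferred. ∎

### A.5 Proof of Corollary 2

Let $n$ be the number of variables. Enlarge $\Delta$ to $\Delta'$ by adding $a+1,\dots,a+n$ for every number $a\in\Delta$. The values of a match that lie in the gap of $\Delta$ following $a$ can be moved, preserving their order, to $a+1,a+2,\dots$. Valuations over $\Delta'$ therefore suffice.

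Removing a comparison $u<v$ splits the sequence query into parts $q'$ and $q''$ that contain $u$ and $v$ respectively and share no variable or predicate. A repair falsifies the original query iff every value of $u$ in a match of $q'$ is at least every value of $v$ in a match of $q''$. Equivalently, for some threshold $h\in(\Delta'\cap\mathbb N)\cup\{-\infty,\infty\}$, it falsifies both
$$q'\wedge u<h\qquad\text{and}\qquad q''\wedge v>h.$$

The two parts are repaired independently. The new conditions can be written as unary data atoms over $\Delta'$, which change no closure and no attack between event atoms. We guess $h$ and recurse on both parts. When no comparison is left, we have a conjunction of variable-disjoint queries without hard pairs. Such a conjunction has no hard pair, so Theorem 1 gives the NL bound.

If some $p_i$ has a hard pair, use the instance of A.3 for it, starting each numbering at $20(m+1)$. Give every other $p_j$ a single match, consisting of data facts and unit facts, in which all variables take one value $n_j$. Choose the $n_j$ to increase along a topological order of the comparisons. Use values at most $m$ before $p_i$, and values above all endpoints of its instance after $p_i$. Every match of $p_i$ then extends to a match of the sequence query. Hence the sequence query is certain iff $p_i$ is. ∎
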